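# Nearly Exponential Cliques in the Perfect Matching Polytope and NP-Hard Algebraic Matching and Monge Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for sum objectives extend to costs from an ordered commutative semigroup, as long as the semigroup obeys an extra axiom such as strict compatibility. We show that dropping the axiom can turn a polynomial problem into an NP-hard one. Minimum-cost perfect matching in general graphs is NP-hard over a fixed, specially constructed semigroup whose operations take polynomial time. The same is true of minimizing a product of $2\times2$ algebraic Monge arrays. Under strict compatibility, both problems need only polynomially many operations. The result for matchings rests on a theorem about the ordinary perfect matching polytope: for even $n$, there are $2^{\Omega(n/\lg^8 n)}$ perfect matchings of $K_n$, any two of which differ by a single cycle. This determines the logarithm of the clique number of the polytope's graph up to a polylogarithmic factor.

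## 1 Introduction

Let $(H,*,\preceq)$ be a commutative semigroup with a total order. We call it *ordered* if $h\preceq h'$ implies $h*c\preceq h'*c$ for every $c$, and *strictly compatible* if, moreover, $h\prec h'$ implies $h*c\prec h'*c$. An algebraic combinatorial optimization problem consists of a finite set $E$, a family $\mathcal S$ of nonempty subsets of $E$, and costs $\phi:E\to H$. The task is to find
$$\min_{S\in\mathcal S}\ \bigotimes_{e\in S}\phi(e),$$
where the product is taken with $*$. Sum, bottleneck and lexicographic objectives all have this form, and one would like a single algorithm to handle them together. Burkard and Zimmermann [5] survey the classical results.

These results usually assume more than an ordered semigroup. The assignment algorithm of Burkard, Hahn and Zimmermann [4] uses a divisibility axiom. Bein, Brucker, Larmore and Park [1] study arrays with the *algebraic Monge property*,
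$$c[i,j]*c[i',j']\preceq c[i,j']*c[i',j]\qquad(i<i',\ j<j'),$$
and extend the fast Monge shortest-path algorithms to strictly compatible semigroups. Cohen, Cooper, Jeavons and Krokhin [8] minimize sums of Monge arrays placed on the edges of an arbitrary graph, and they too require that costs can be cancelled. Cohen-Addad et al. [11] optimize by comparisons alone, but the hidden objective there is a sum of real numbers.

For the path problems of [1], only a polynomial speedup depends on strict compatibility, because plain dynamic programming is correct in every ordered semigroup. We show that for other classical problems, polynomial solvability itself is at stake, even when the semigroup is fixed and completely known to the algorithm. Call a semigroup *efficient* if its elements are strings, and membership, comparison and the product of a list of elements can be computed in polynomial time. We construct an efficient ordered semigroup over which minimum-cost perfect matching is NP-hard. We construct another over which the Monge problem of [8] is NP-hard with just two labels.

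The obstacle to such a reduction is that compatibility already forbids most rankings of the feasible solutions. Suppose that two perfect matchings $M$ and $M'$ differ by two or more cycles. Compare the two halves of one cycle, and substitute the cheaper half for the other. This produces a third matching that costs no more than the worse of $M$ and $M'$. Consequently, if a family of matchings can be ranked in any order we please, ahead of all other matchings, then any two of its members differ by a single cycle. By a theorem of Chvátal [6], two perfect matchings differ by a single cycle exactly when they are adjacent vertices of the perfect matching polytope. We therefore look for a large clique in the graph of that polytope.

The clique number of a polytope's graph has been studied as a measure of complexity since Bondarenko [2], who used it to obtain lower bounds for a class of decision trees. It is polynomial for spanning trees and shortest paths, and superpolynomial for the traveling-salesman problem and many other NP-hard problems. Maksimenko [19] reviews this theory and gives examples designed to show its limits. For the $n\times n$ assignment polytope, Huang, Li, Swartz and Sze [15] construct cliques of size about $n^2/4$. We know of no earlier superpolynomial lower bound for the perfect matching polytope.

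We construct cliques of size $2^{\Omega(n/\lg^8 n)}$ in the perfect matching polytope of $K_n$, which has only $2^{O(n\lg n)}$ vertices altogether. Thus matching looks like an NP-hard problem when measured by clique number, as it does when measured by extension complexity [21]. Our construction uses odd cycles, and we do not prove that the algebraic assignment problem is NP-hard. We also leave open whether cliques of size $2^{\Omega(n)}$ exist.

Section 2 builds networks of nearly linear size that recognize the first nonzero coordinate of a vector. Section 3 converts them into cliques, and Section 4 converts cliques into ordered semigroups. Sections 5 and 6 apply this to matching and to Monge arrays. Section 7 verifies that both problems are polynomial under strict compatibility.

## 2 Networks for Selecting the First Active Form

Fix $k\ge1$. A *form* is a linear map $\mathbb F_2^k\to\mathbb F_2$. Our matchings will be indexed by vectors in $\mathbb F_2^k$, and the vector $z$ below will be the difference of two indices.

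A *network* is a finite set of nodes in which each node $u$ carries a form $f_u$. Some nodes are *exits*. Every other node $u$ has a *successor* $u'$ with the same form as $u$. It may also have a *shortcut* $u''$, whose form is arbitrary. The nodes $u,u',u''$ are distinct. To *join* an exit to another node with the same form is to make that node its successor, so that it is no longer an exit.

Given $z\in\mathbb F_2^k$, a form $f$ is *active* if $f(z)=1$, and so is anything that carries this form. The *walk* from an active node repeatedly steps to the shortcut, if there is one and it is active, and to the successor otherwise. It stops on reaching an exit. Every node on a walk is active.

A *selector* for a list of forms $f_1,\dots,f_m$ is a network with distinct nodes $\mathrm{in}(i)$, $\mathrm{back}(i)$ and $\mathrm{first}(i)$ carrying $f_i$, for $1\le i\le m$. Its exits are exactly the back and first nodes, and it satisfies the following for every $z$.

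- **(S1)** The walk from every active node reaches an exit.
- **(S2)** Let $f_i$ be active. If it is the first active form in the list, then the walk from $\mathrm{in}(i)$ ends at $\mathrm{first}(i)$. Otherwise that walk ends at $\mathrm{back}(j)$ for some $j<i$.

Every list has a selector with $O(m^2)$ nodes. For each $i$, take a chain of successors
$$\mathrm{in}(i)=v_{i1},\ v_{i2},\ \dots,\ v_{ii},\ \mathrm{first}(i),$$
and give $v_{ij}$ the shortcut $\mathrm{back}(j)$ for $j<i$. Our goal is to reduce the size to nearly linear.

The first tool is a linear intersecting code, in the sense of Cohen and Lempel [9]. Such codes are known to be obtainable by concatenation [10]. We include a proof to fix the constant.

**Lemma 2.1.** *In time polynomial in $g$, one can find linear maps $\lambda_1,\dots,\lambda_{16g}:\mathbb F_2^g\to\mathbb F_2$ such that $\lambda_t(x)=x_t$ for $t\le g$, and such that for all nonzero $x,y$ there is a $t$ with $\lambda_t(x)=\lambda_t(y)=1$.*

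*Proof.* Put $s=\lceil\lg 2g\rceil\le g$ and $d=\lceil g/s\rceil$. For any pair of nonzero elements of $\mathbb F_{2^s}$, at least a quarter of the $\mathbb F_2$-linear maps $\mathbb F_{2^s}\to\mathbb F_2$ take the value 1 on both. Choose maps greedily, each covering at least a quarter of the pairs not yet covered. Since $4^s(3/4)^{5s}<1$, we cover all pairs with $5s$ maps. This takes time $2^{O(s)}$.

Read $x\in\mathbb F_2^g$, padded with zeros, as the coefficient vector of a polynomial $P_x$ of degree less than $d$ over $\mathbb F_{2^s}$. Fix $2d-1$ points of this field. If $x,y\ne0$, then $P_x$ and $P_y$ are both nonzero at one of these points. Compose evaluation at each point with each of the $5s$ maps. This gives $5s(2d-1)\le10g+5s\le15g$ maps with the required property. Put the $g$ coordinates in front, and pad with zero maps. ∎

The second tool replaces the walks of a selector by a tour of the forest that they form. This is the idea behind the reversible simulation of Lange, McKenzie and Tapp [17].

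A *circuit* consists of *lines*, each carrying a form, and a sequence of *gates*, each a pair of distinct lines. Given $z$, a gate transposes its two lines if both are active, and does nothing otherwise. Applying the gates in order gives a permutation $\sigma_z$ of the active lines. Fixed points count as cycles of $\sigma_z$.

**Lemma 2.2.** *Let $A$ be a selector with $N$ nodes. There is a circuit with at most $3N$ gates, whose lines are the nodes of $A$, such that for every $z$:*

1. *each cycle of $\sigma_z$ contains exactly one line $\mathrm{first}(i)$;*
2. *if $f_\mu$ is the first active form, then the cycle through $\mathrm{first}(\mu)$ contains every active line $\mathrm{in}(i)$.*

*Proof.* Join $\mathrm{back}(j)$ to $\mathrm{in}(j)$ for every $j$. By (S2), the walk from each active $\mathrm{in}(i)$ now ends at $\mathrm{first}(\mu)$. Together with (S1), this shows that every walk ends. The steps therefore form a forest on the active nodes. Its roots are the active first nodes, and all active in nodes belong to the tree of $\mathrm{first}(\mu)$.

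Go through the non-exit nodes $u$ in any fixed order. If $u$ has no shortcut, append the gate $\{u,u'\}$. Otherwise append the three gates
$$\{u',u''\},\quad\{u,u'\},\quad\{u',u''\}.$$
If $u$ is inactive, then so is $u'$, and these gates do nothing. If $u$ is active, their combined effect is to transpose $u$ with $u''$ when $u''$ exists and is active, and with $u'$ otherwise.

Thus $\sigma_z$ is a product of transpositions, one for each edge of the forest. The cycles of such a product are the vertex sets of the trees, as observed by Dénes [12]. Indeed, by induction, each transposition merges two different cycles of the product preceding it. ∎

**Lemma 2.3.** *Suppose that $f_1,\dots,f_m$ has a selector with $N$ nodes. Then there is a network $T$ with at most $8N$ nodes, including distinct nodes $\mathrm{start}(i)$, $\mathrm{visit}(i)$, $\mathrm{resume}(i)$ and $\mathrm{done}(i)$ carrying $f_i$, whose exits are the visit and done nodes. If each $\mathrm{visit}(i)$ is joined to $\mathrm{resume}(i)$, then for every $z$:*

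1. *the walk from every active node reaches a done node;*
2. *if $f_\mu$ is the first active form, then the walk from $\mathrm{start}(\mu)$ passes through every active visit node and ends at $\mathrm{done}(\mu)$.*

*Proof.* Take the circuit of Lemma 2.2. Replace a line $u$ that meets $d$ gates by a chain of successors $u_0,\dots,u_{d+1}$, all carrying $f_u$. Whenever the $j$-th gate on $u$ is the $\ell$-th gate on another line $v$, give $u_{j-1}$ the shortcut $v_\ell$. This uses at most $2N+6N$ nodes.

A walk meets the gates in circuit order, so it reaches the end of some chain. The walk from the beginning of an active chain $u$ reaches the end of chain $\sigma_z(u)$.

Call the beginning and end of the chain of $\mathrm{in}(i)$ by the names $\mathrm{resume}(i)$ and $\mathrm{visit}(i)$, respectively. Call those of the chain of $\mathrm{first}(i)$ by the names $\mathrm{start}(i)$ and $\mathrm{done}(i)$. Join the end of every other chain to its beginning. Once the visit nodes are also joined, a walk iterates $\sigma_z$ until it reaches a done node. Both claims now follow from Lemma 2.2. ∎

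We can now assemble a selector for a long list from selectors for short ones. The list is divided into rows. Each row is encoded and then toured, and at every stop the tour asks whether an earlier row is active in the same column.

**Lemma 2.4.** *Suppose that every list of $16g$ forms has a selector with at most $N_1$ nodes, and every list of $r$ forms has one with at most $N_2$ nodes. Then every list of $rg$ forms has a selector with at most $9rN_1+16gN_2$ nodes.*

*Proof.* Write the list row by row as $f_{it}$, with $1\le i\le r$ and $1\le t\le g$. Using Lemma 2.1, extend each row to length $16g$ by
$$f_{it}(z)=\lambda_t\big(f_{i1}(z),\dots,f_{ig}(z)\big).$$
Call a row *live* if one of its first $g$ forms is active. A row that is not live has no active form at all. Any two live rows have active forms in a common column.

For each extended row $i$, take a selector $A_i$ and a network $T_i$ as in Lemma 2.3. For each column $t$, take a selector $B_t$ for $f_{1t},\dots,f_{rt}$. These parts are disjoint, and their total size is within the stated bound. For all $i$ and $t$, make the following joins, each between two nodes carrying $f_{it}$.

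| Exit | Joined to | Condition |
|---|---|---|
| $A_i.\mathrm{first}(t)$ | $T_i.\mathrm{start}(t)$ | |
| $T_i.\mathrm{visit}(t)$ | $B_t.\mathrm{in}(i)$ | |
| $B_t.\mathrm{first}(i)$ | $T_i.\mathrm{resume}(t)$ | |
| $B_t.\mathrm{back}(i)$ | $A_i.\mathrm{back}(t)$ | |
| $A_i.\mathrm{back}(t)$ | $A_i.\mathrm{in}(t)$ | $t>g$ |
| $T_i.\mathrm{done}(t)$ | $A_i.\mathrm{back}(t)$ | $t>g$ |

For $t\le g$, put
$$\mathrm{in}(i,t)=A_i.\mathrm{in}(t),\qquad \mathrm{back}(i,t)=A_i.\mathrm{back}(t),\qquad \mathrm{first}(i,t)=T_i.\mathrm{done}(t).$$
The last two kinds are the only remaining exits. Fix $z$. We make two observations.

(a) *The walk from an active $A_i.\mathrm{back}(t)$ ends at a back exit of row $i$.* This is immediate for $t\le g$. If $t>g$, then row $i$ is live, so $f_{it}$ is not its first active form. The walk therefore passes through $A_i.\mathrm{in}(t)$ to some $A_i.\mathrm{back}(t')$ with $t'<t$, and induction applies.

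(b) *The walk from an active $T_i.\mathrm{visit}(t)$ returns at $T_i.\mathrm{resume}(t)$ if no $f_{jt}$ with $j<i$ is active. Otherwise it ends at a back exit of an earlier row.* This follows from (S2) for $B_t$ and from (a). In the second case we say that the walk is *diverted*.

By (b), a walk starting in $T_i$ follows the walk of Lemma 2.3, with detours through the $B_t$, until it is diverted or reaches a done node. A done node is either an exit or leads to case (a). Hence every such walk ends. A walk starting in some $A_i$ or $B_t$ reaches one of the original exits of that part, and then either enters some $T_j$ or is covered by (a). This proves (S1).

For (S2), let $f_{it}$ be active, with $t\le g$. If it is not the first active form of its row, the walk from $\mathrm{in}(i,t)$ ends at $\mathrm{back}(i,t')$ for some $t'<t$. Otherwise the walk reaches $T_i.\mathrm{start}(t)$, and there are two cases.

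- If an earlier row is live, it shares an active column with row $i$. The tour is diverted at that column or before it, so it ends at a back exit of an earlier row.
- If no earlier row is live, the tour is never diverted. It ends at $T_i.\mathrm{done}(t)=\mathrm{first}(i,t)$. ∎

**Theorem 2.5.** *If $m\ge2$ is a power of two, then every list of $m$ forms has a selector with $O(m\lg^8m)$ nodes. It can be constructed in time polynomial in $m$ and $k$.*

*Proof.* Let $m=2^\ell$. For $\ell\le8$, use the quadratic selector. For $\ell\ge9$, apply Lemma 2.4 recursively with $g=2^{\lfloor\ell/2\rfloor}$ and $r=2^{\lceil\ell/2\rceil}$. Writing the size as $2^\ell\beta(\ell)$, we obtain
$$\beta(\ell)\le144\,\beta(\lfloor\ell/2\rfloor+4)+16\,\beta(\lceil\ell/2\rceil).$$
Since $160<2^8$, we have $160(\ell/2+4)^8\le\ell^8$ for all large $\ell$. Induction gives $\beta(\ell)=O(\ell^8)$. The recursion has polynomially many steps, and each takes polynomial time. ∎

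## 3 A Large Clique in the Perfect Matching Polytope

We now make the symmetric difference of two matchings trace out a circuit. Alternating paths of two matchings also carry out computations in the garden-hose model [3]. There the unused connections may form arbitrary cycles, whereas we must account for every cycle.

**Theorem 3.1.** *Let $k\ge2$ be a power of two. In time polynomial in $k$, one can construct a graph with $O(k\lg^8k)$ vertices and a description of perfect matchings $M_a$, $a\in\mathbb F_2^k$, such that $M_a\triangle M_b$ is a single cycle whenever $a\ne b$. The description gives, for each edge $e$, a system of linear equations over $\mathbb F_2$ whose solution set is $\{a:e\in M_a\}$.*

*Proof.* Apply Theorem 2.5 to the coordinate forms $f_i(z)=z_i$, and take the circuit of Lemma 2.2. It has $O(k\lg^8k)$ gates.

Every line meets a gate. This is clear from the construction for lines other than the $\mathrm{first}(i)$. The node $\mathrm{first}(i)$ is reached from $\mathrm{in}(i)$ when $z$ is the $i$-th unit vector. It is therefore the successor or shortcut of some node, and so it meets a gate too.

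*A provisional graph.* For each gate $\{u,v\}$, create six vertices: four *terminals* $u^-,u^+,v^-,v^+$ and two inner vertices $x,y$. The *gadget* of the gate consists of the triangles $u^-v^+x$ and $v^-u^+y$ together with the edge $xy$.

Along each line $u$, connect the terminal $u^+$ of each gate to the terminal $u^-$ of the next gate on that line. Also connect $u^+$ of the last gate to $u^-$ of the first. These edges are *links*, and the last one is the *closing link* of $u$. They all carry the form $f_u$. Each terminal lies on exactly one link.

The matching $M_a$ contains the links whose form vanishes at $a$. Within the gadget of $\{u,v\}$, it contains the following edges.

| $f_u(a)\,f_v(a)$ | Edges |
|---|---|
| $00$ | $xy$ |
| $10$ | $u^-x,\ yu^+$ |
| $01$ | $v^+x,\ yv^-$ |
| $11$ | $u^-v^+,\ v^-u^+,\ xy$ |

A terminal is covered inside its gadget exactly when its link is absent. Hence $M_a$ is a perfect matching.

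Let $z=a+b\ne0$. The links in $M_a\triangle M_b$ are precisely the active ones. Inside a gadget, the difference is empty if neither line is active. Otherwise it consists of exactly the following paths.

| Active lines | States of $a$ and $b$, in either order | Paths |
|---|---|---|
| $u$ | $00,\ 10$ | $u^-\,x\,y\,u^+$ |
| $u$ | $01,\ 11$ | $u^-\,v^+\,x\,y\,v^-\,u^+$ |
| $v$ | $00,\ 01$ | $v^-\,y\,x\,v^+$ |
| $v$ | $10,\ 11$ | $v^-\,u^+\,y\,x\,u^-\,v^+$ |
| both | $00,\ 11$ | $u^-\,v^+$ and $v^-\,u^+$ |
| both | $10,\ 01$ | $u^-\,x\,v^+$ and $v^-\,y\,u^+$ |

So a single active line passes straight through, and two active lines are transposed.

Orient the gadget paths from $-$ to $+$, and the links from $+$ to $-$. Then $M_a\triangle M_b$ becomes a union of directed cycles. Each contains a closing link, because every other link leads to a later gate. The next closing link after that of $u$ is that of $\sigma_z(u)$. The cycles of $M_a\triangle M_b$ therefore correspond to the cycles of $\sigma_z$.

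*The final graph.* For each $i$, delete the closing links of $\mathrm{in}(i)$ and $\mathrm{first}(i)$. Replace them by one link between their two $+$ ends and one link between their two $-$ ends. Both deleted links carried $f_i$, and we give this form to the new links. The same rule then still defines perfect matchings $M_a$. The graph is simple, since a gadget edge between terminals has ends on different lines with opposite signs, and no link does.

Let $\mu$ be the least index with $z_\mu=1$. We follow the effect of the replacements on $M_a\triangle M_b$, beginning with $i=\mu$. By Lemma 2.2, the two deleted links lie on the same directed cycle, which we call the main cycle. Deleting them leaves two paths, each running from a $-$ end to a $+$ end. The new links connect these paths into one cycle again.

Now take the other active indices $i$ one at a time. By Lemma 2.2, the closing link of $\mathrm{in}(i)$ lies on the main cycle. That of $\mathrm{first}(i)$ lies on another cycle, which has not yet been touched. The replacement merges this cycle into the main one. Every original cycle contains the closing link of some active $\mathrm{first}(i)$, so only one cycle remains at the end. Replacements at inactive indices do not affect the difference.

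Finally, a link with form $f$ belongs to $M_a$ when $f(a)=0$. The edge $xy$ belongs to $M_a$ when $f_u(a)=f_v(a)$. Each other gadget edge belongs to $M_a$ when $f_u(a)$ and $f_v(a)$ take prescribed values. These are the required linear equations. ∎

**Theorem 3.2.** *For even $n$, the graph of the perfect matching polytope of $K_n$ has a clique of size $2^{\Omega(n/\lg^8n)}$.*

*Proof.* For large $n$, there is a power of two $k=\Omega(n/\lg^8n)$ for which the graph of Theorem 3.1 has at most $n$ vertices. Extend all the $M_a$ by one fixed matching of the remaining vertices. Any two of the resulting $2^k$ matchings differ by a single cycle, so they are adjacent [6]. ∎

## 4 Semigroups for Rigid Families

We saw in Section 1 that a family of matchings can be ranked freely only if it is a clique. We now prove the converse, in a form that also applies to Monge arrays.

Identify subsets of a finite set $E$ with their incidence vectors. Suppose that each $e\in E$ has a nonzero *degree* $\partial e\in\mathbb N^V$, where $V$ is a finite set, and extend $\partial$ additively to $\mathbb N^E$. A family of distinct sets $M_a\subseteq E$, $a\in\mathbb F_2^k$, all of the same degree, is *rigid* if for all $a,b$ and all $x,y\in\mathbb N^E$,
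$$x\le M_a,\quad y\le M_b,\quad \partial x=\partial y,\quad x\ne y\qquad\Longrightarrow\qquad x-y=M_a-M_b. \tag{R}$$

Fix a rigid family and an arbitrary linear order $<$ on its indices. Call $x\in\mathbb N^E$ *good* if $x\le M_a$ for some $a$, and let $\rho(x)$ be the least such $a$. By (R) with $a=b$, distinct good vectors of the same degree have different values of $\rho$.

Let $H_<$ consist of the good vectors together with one *bad* element $\top_d$ of degree $d$ for each $d\in\mathbb N^V$. If $x$, $y$ and $x+y$ are all good, put $x*y=x+y$. In every other case, the product is the bad element whose degree is the sum of the two degrees.

Order $H_<$ first by degree, using a lexicographic order on $\mathbb N^V$. Within one degree, put the good vectors in increasing order of $\rho$, and put the bad element last.

**Lemma 4.1.** *$H_<$ is an ordered commutative semigroup, and $h\preceq h*c$ for all $h,c\in H_<$.*

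*Proof.* Every nonnegative integer vector below a good vector is good. Hence a product of several elements, however bracketed, equals their sum if all factors are good and the sum is good. Otherwise it equals the bad element of the total degree. This gives associativity and commutativity.

Let $h\prec h'$ and let $c$ be arbitrary. If $h$ and $h'$ have different degrees, then $h*c\prec h'*c$, because the lexicographic order is invariant under translation. Suppose that their degrees agree. If $h'*c$ is bad, it is the largest element of its degree, and we are done.

In the remaining case, $h=x$, $h'=y$, $c$ and $y+c$ are all good. Put $a=\rho(x)$ and $b=\rho(y+c)$. Then $y\le M_b$, so $a<\rho(y)\le b$. By (R),
$$x+c=(y+c)+M_a-M_b\le M_a.$$
Thus $x+c$ is good and $\rho(x+c)\le a<b$. This gives $h*c\prec h'*c$.

For the last claim, a factor of nonzero degree increases the degree. The only factors of degree zero are the identity $0$ and $\top_0$, and $h*\top_0$ is the largest element with the degree of $h$. ∎

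We will order the indices so that the satisfying assignments of a formula come first. Computing $\rho$ is then NP-hard in general. However, a comparison needs $\rho(x)$ only when another good vector has the same degree as $x$, and in that case rigidity leaves just one candidate.

Call a sequence of rigid families, one for each power of two $k\ge2$, *explicit* if the following can be computed in time polynomial in $k$: the sets $E$ and $V$, the degrees, and for each $e$ a linear system over $\mathbb F_2$ with solution set $\{a:e\in M_a\}$.

**Theorem 4.2.** *For every explicit sequence of rigid families there is an efficient ordered commutative semigroup $H$ with the following property. Let $\Phi$ be a Boolean formula in $k$ variables, where $k\ge2$ is a power of two. In polynomial time one can compute costs $\phi:E\to H$ such that:*

1. *every $M_a$ is strictly cheaper than every subset of $E$ that has the same degree and is not in the family;*
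2. *the sets $M_a$ have distinct costs, with the assignments $a$ satisfying $\Phi$ first, and each of the two groups in lexicographic order.*

*Proof.* For each such formula $\Phi$, written with its list of variables, let $H_\Phi$ be the semigroup of Lemma 4.1 for the order in (2). We combine these semigroups by an ordinal sum [7].

The elements of $H$ are the pairs $(\Phi,h)$ with $h\in H_\Phi$. They are ordered first by $\Phi$, viewed as a string, and then by $h$. Two elements with the same formula are multiplied in $H_\Phi$. Otherwise their product is the element with the larger formula. The product of a list is thus the product of its members with the largest formula, so $*$ is associative and commutative.

To check compatibility, let $h\prec h'$ and $c$ be elements of $H$ with formulas $\Phi\le\Phi'$ and $\Psi$.

- If $\Psi<\Phi$, the two products are $h$ and $h'$.
- If $\Psi>\Phi'$, both products are $c$.
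- If $\Phi\le\Psi<\Phi'$, then $h*c$ has a smaller formula than $h'*c$.
- If $\Phi<\Psi=\Phi'$, then $h*c=c\preceq h'*c$ by Lemma 4.1.
- If $\Phi=\Psi=\Phi'$, compatibility holds in $H_\Phi$.

Next we show that $H$ is efficient. Represent an element by its formula together with either a good vector or the degree of a bad element, written in binary. A vector is good exactly when it is a 0/1 vector and the linear systems of its members have a common solution. Gaussian elimination therefore decides membership and computes products of lists in polynomial time.

The only nontrivial comparison is between distinct good vectors $x,y$ with the same formula and degree. Find $a,b$ with $x\le M_a$ and $y\le M_b$ by Gaussian elimination. By (R), every $a'$ with $x\le M_{a'}$ satisfies
$$M_{a'}=M_b+x-y=M_a.$$
Hence $\rho(x)=a$, and likewise $\rho(y)=b$. Evaluating $\Phi$ at $a$ and $b$ decides the comparison.

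Finally, define $\phi(e)\in H_\Phi$ to be the unit vector of $e$ if that vector is good, and $\top_{\partial e}$ otherwise. The cost of a set $S$ is then $S$ itself if $S$ is good, and $\top_{\partial S}$ otherwise. Since degrees are nonzero and nonnegative, a subset of $M_a$ with the same degree as $M_a$ equals $M_a$. So every set considered in (1) that is outside the family has a bad cost, and $\rho(M_a)=a$. This proves (1) and (2). ∎

## 5 An Algebraic Matching Problem

In the *algebraic perfect matching problem* over $H$, we are given a cost in $H$ for each edge of $K_n$, with $n$ even, and we seek a perfect matching of least cost. In the decision version, we ask whether some perfect matching costs strictly less than a given element of $H$.

Over every ordered commutative semigroup, the problem can be solved with $O(n2^n)$ compositions and comparisons. For each even set of vertices, in order of size, try every partner of its least vertex and use the optimum for the remaining vertices. The next theorem shows that this is close to the best possible, assuming the exponential time hypothesis [16]. That hypothesis implies that 3-SAT with $k$ variables cannot be solved in time $2^{o(k)}$.

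**Theorem 5.1.** *There is an efficient ordered commutative semigroup over which the decision version of algebraic perfect matching is NP-complete. Under the exponential time hypothesis, the problem over this semigroup cannot be solved in time $2^{o(n/\lg^8n)}$ times a polynomial in the input length.*

*Proof.* Take the matchings of Theorem 3.1. Let $V$ be their vertex set and $E$ the edge set of the complete graph on $V$. The degree of an edge is the sum of the unit vectors of its two ends. Edges outside the constructed graph receive an inconsistent linear system.

We verify (R). Let $x\subseteq M_a$ and $y\subseteq M_b$ be distinct matchings covering the same vertices. Then $x\triangle y$ is a nonempty union of alternating cycles. An edge of $x\setminus y$ shares a vertex with a different edge of $y$, so it is not in $M_b$. Thus $x\setminus y\subseteq M_a\setminus M_b$, and similarly $y\setminus x\subseteq M_b\setminus M_a$. In particular $a\ne b$. Since $M_a\triangle M_b$ is a single cycle, both inclusions are equalities. This is (R).

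Let $H$ be given by Theorem 4.2. The decision problem is in NP because $H$ is efficient. Given a 3-CNF formula $\Phi$, add unused variables until their number $k\ge2$ is a power of two. We may assume that the zero vector does not satisfy $\Phi$, since this is easily tested. All perfect matchings have the same degree. By Theorem 4.2, one of them is strictly cheaper than $M_0$ if and only if $\Phi$ is satisfiable. This proves NP-completeness.

After duplicate clauses are removed, the instance has length polynomial in $k$, and it has $n=O(k\lg^8k)$ vertices. An algorithm with the stated running time would therefore solve 3-SAT in time $2^{o(k)}$. ∎

## 6 A Labeling Problem with Monge Costs

In the *algebraic Monge labeling problem*, we are given variables $a_1,\dots,a_k$, with $k\ge2$, ranging over a finite ordered set of labels. For each pair $i<j$ we are given an algebraic Monge array $c_{ij}$. We seek
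$$\min_{a}\ \bigotimes_{i<j}c_{ij}[a_i,a_j].$$
The decision version is defined as in Section 5. For sums of integers, the problem reduces in polynomial time to a minimum cut [8].

The rigid family needed here is much simpler than the one for matchings. It reflects Padberg's theorem [20] that all vertices of the Boolean quadric polytope are pairwise adjacent.

**Theorem 6.1.** *There is an efficient ordered commutative semigroup over which the decision version of algebraic Monge labeling is NP-complete. This holds with two labels, and with every Monge inequality satisfied as an equality.*

*Proof.* Let $E$ consist of the array positions $(i,j,\alpha,\beta)$, with $i<j$ and $\alpha,\beta\in\{0,1\}$. Put
$$M_a=\{(i,j,a_i,a_j):i<j\}.$$
Take unit vectors $v_{ij}$ for $i<j$ and $w_{ij}$ for $i\ne j$. For each $i$, let $\pi_i$ permute $\{1,\dots,k\}\setminus\{i\}$ in a single cycle. Define
$$\partial(i,j,\alpha,\beta)=v_{ij}+w_{i,\pi_i^{\alpha}(j)}+w_{j,\pi_j^{\beta}(i)}.$$
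The sets $M_a$ are distinct, and each has the all-ones vector as its degree.

To verify (R), let $x\subseteq M_a$ and $y\subseteq M_b$ be distinct sets of equal degree. The $v$-coordinates show that they use the same set $U$ of pairs. Put
$$D=\{i:a_i\ne b_i\},\qquad J_i=\{j:\{i,j\}\in U\}.$$
For $i\in D$, the $w$-coordinates give $\pi_i(J_i)=J_i$. Hence $J_i$ is either empty or contains every $j\ne i$.

Since $x\ne y$, some pair in $U$ contains an index $i\in D$. Then $U$ contains every pair through $i$. It follows that $J_{i'}$ is nonempty for every $i'\in D$, so $U$ contains every pair that meets $D$. On the remaining pairs $M_a$ and $M_b$ agree. Therefore $x-y=M_a-M_b$.

The families are explicit, because a position belongs to $M_a$ exactly when $a_i=\alpha$ and $a_j=\beta$. Apply Theorem 4.2, and set $c_{ij}[\alpha,\beta]=\phi(i,j,\alpha,\beta)$. No $M_a$ contains two positions of the same array, so both products
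$$c_{ij}[0,0]*c_{ij}[1,1]\qquad\text{and}\qquad c_{ij}[0,1]*c_{ij}[1,0]$$
are bad. They have the same degree and are therefore equal. Thus every array is algebraic Monge.

As in Theorem 5.1, we may assume that $0$ does not satisfy $\Phi$. Then some labeling is strictly cheaper than the zero labeling if and only if $\Phi$ is satisfiable. ∎

## 7 Algorithms for Strictly Compatible Semigroups

It remains to check that the restriction of [1] removes the difficulty. The following lemma is the preprocessing method of Frank and Tardos [14], arranged so that it uses only compositions and comparisons.

We need the simultaneous approximation algorithm of Lenstra, Lenstra and Lovász [18]. Given rationals $\alpha_1,\dots,\alpha_N$ and $0<\varepsilon<1$, it finds in polynomial time integers $p_i$ and $q$ such that
$$|q\alpha_i-p_i|\le\varepsilon\quad\text{for all } i,\qquad 1\le q\le2^{N(N+1)/4}\varepsilon^{-N}.$$

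**Lemma 7.1.** *Let $H$ be strictly compatible, and let $\phi:E\to H$ with $|E|=N$. With a number of compositions, comparisons and bit operations polynomial in $N$, one can compute $w\in\mathbb Z^E$ such that for all nonempty $S,S'\subseteq E$,*
$$\bigotimes_{e\in S}\phi(e)\preceq\bigotimes_{e\in S'}\phi(e)\quad\Longleftrightarrow\quad w(S)\le w(S').$$

*Proof.* Strict compatibility implies cancellation, so $H$ embeds in its group of differences. This is a totally ordered abelian group, which we write additively. We can find the sign of an integer combination of the costs by comparing its positive and negative parts. These are computed by repeated doubling, with one common cost added to both so that neither is empty.

Let $g$ be a vector of $N$ group elements, initially $g=\phi$. We recursively find an integer vector $w$ such that $z\cdot w$ and $z\cdot g$ have the same sign for all $z\in\{-1,0,1\}^N$. If $g=0$, take $w=0$.

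Otherwise put $\gamma=\max_i|g_i|$, $Q=2^{N^2}(4N)^N$ and $K=4NQ$. By binary search, find the largest integers $m_i\in[-K,K]$ with $m_i\gamma\le Kg_i$. Apply simultaneous approximation to $\alpha_i=m_i/K$ with $\varepsilon=1/(4N)$, and set $g'_i=qg_i-p_i\gamma$. Then
$$Kg'_i=q(Kg_i-m_i\gamma)+(qm_i-Kp_i)\gamma.$$
Each term on the right has absolute value at most $Q\gamma$, so $2N|g'_i|\le\gamma$. If $g_i\in\{0,\pm\gamma\}$, then $p_i=q\alpha_i$ and $g'_i=0$. Hence $g'$ has smaller support than $g$.

We have $q(z\cdot g)=(z\cdot p)\gamma+z\cdot g'$ and $2|z\cdot g'|\le\gamma$. So $z\cdot g$ has the sign of $z\cdot p$ if that integer is nonzero, and the sign of $z\cdot g'$ otherwise. Compute $w'$ recursively for $g'$, and return
$$w=(1+\|w'\|_1)\,p+w'.$$
There are at most $N$ rounds. Each lengthens the coefficients of the combinations, and the entries of $w$, by $O(\lg Q)$ bits. The total work is therefore polynomial. ∎

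**Theorem 7.2.** *Over every strictly compatible ordered commutative semigroup, algebraic perfect matching and algebraic Monge labeling can be solved with polynomially many compositions, comparisons and bit operations.*

*Proof.* Replace the costs by the integers of Lemma 7.1. This preserves the order of the feasible solutions. For matching, apply Edmonds' algorithm [13]. For labeling, each Monge inequality compares two sets of two entries, so the integer arrays are Monge as well. Add a constant to each array to make it nonnegative, and apply the algorithm of [8]. ∎
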